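# Round complexity of high-dimensional distributed saddle point problems with arbitrary messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we bound the number of communication rounds that a network needs to solve $\min_{\mathbf x}\max_{\mathbf y}\{G(\mathbf x)+\langle \mathbf y,\overline P\mathbf x\rangle-H(\mathbf y)\}$, where $G$, $H$, and $\overline P\in\mathbb R^{2p\times p}$ are averages of private data. The function $G$ is smooth and convex, $H$ is strongly convex with condition number $\kappa$, and $\overline P$ has condition number at most $\gamma$, where $\gamma\ge2$. Existing tight bounds assume that messages lie in the span of gradients. We allow arbitrary randomized messages and unlimited local computation, and we let $p$ grow with the other parameters fixed. If the private coupling matrices may differ sufficiently, then on every network of diameter $\Delta$, any protocol that sends $o(p^2)$ bits needs $\Omega(\Delta\gamma\sqrt\kappa\log\frac1\epsilon)$ rounds to reach a small accuracy $\epsilon$. The hard instances are quadratic. On them, $\mathcal O(p)$ bits attain this bound, while $\mathcal O(p^2)$ bits reduce the number of rounds to $\Delta$. We next show that for non-quadratic costs a smaller bound, free of $\gamma$, persists for all budgets of $e^{o(p)}$ bits, and that it is tight on rings and grids. The main tool is a pointer chasing inequality for random rotations, measured in transport distance.

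## I. Introduction

Saddle point problems with bilinear coupling arise in weighted regression, policy evaluation, and supervised learning. When the data is spread over $n$ nodes that communicate over a strongly connected directed graph, the problem takes the form

$$
\mathbf P:\quad \min_{\mathbf x}\max_{\mathbf y}\ \frac1n\sum_{i=1}^n\Big\{g_i(\mathbf x)+\langle \mathbf y,P_i\mathbf x\rangle-h_i(\mathbf y)\Big\},
$$

where $(g_i,P_i,h_i)$ is private to node $i$. We write $G$, $\overline P$, and $H$ for the three averages.

Qureshi and Khan [1] study $\mathbf P$ when $G$ is convex, $H$ is strongly convex, and $\overline P$ has full column rank. They propose two gradient tracking methods. **GT-GDA** runs consensus on the matrices $P_i$, so its messages have quadratically many entries. **GT-GDA-Lite** sends only vectors.

These two designs leave a wide range of message sizes unexplored. A node could send a sketch of $P_i$, a low-rank or sparse approximation, or any nonlinear summary. One might expect the number of rounds to decrease gradually as the summaries improve. We show that in high dimension it does not: in the worst case, every budget of $o(p^2)$ bits needs the same order of rounds as the best vector method.

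### A. Related work

Du and Hu [2] proved linear convergence for the centralized problem. Kovalev and Borodich [3] determined its oracle complexity for linear-span methods, and our upper bounds use their algorithm.

Round lower bounds for distributed minimization are due to Arjevani and Shamir [4] and Scaman et al. [5]. Saddle point versions appear in [6]–[8]. Recent work [9], [10] shows that heterogeneous smoothness constants cost an additional logarithmic factor. All of these multi-round bounds confine the nodes to spans of oracle answers or similar linear structures. Without such a restriction, [4] proves that a single round requires $\Omega(p^2)$ bits.

Other results remove the span assumption in different models. Matrix-vector queries are treated in [11], and adaptive linear measurements in [12]. The bit lower bounds in [13]–[15] allow arbitrary messages, but do not give a number of rounds that grows with the condition number and the diameter. To our knowledge, no tight round bound of this kind was known for arbitrary messages.

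Our proofs borrow several ideas. Splitting Nesterov's chain [16] into odd and even links follows [4], [5], and links that ignore small correlations follow [17]. Two-party simulation of a network is standard [18]. The induction is modeled on pointer chasing [19], [20]. Its closest linear-algebraic relative that we know of is the min-entropy bound of [21] for matrix chains over $\mathbb F_2$ on a line.

### B. Main contributions

The parameters below are defined in Section III. The asymptotic statements assume $\gamma\ge2$, small $\epsilon$, and $p\to\infty$ with everything else fixed.

**Arbitrary messages.** If the $P_i$ may deviate from $\overline P$ by $n\sigma_M$, then on every network a protocol with $o(p^2)$ bits needs $\Omega(\Delta\gamma\sqrt\kappa\log\frac1\epsilon)$ rounds. This holds even when $G$ and $H$ are quadratic and known to all nodes. Theorem 1 gives a finite-dimensional version for every level of heterogeneity.

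**Limits of matrix consensus.** With a common coupling matrix and convex non-quadratic costs, $\Omega(\Delta\sqrt K\log\frac1\epsilon)$ rounds remain necessary on rings and grids for every budget of $e^{o(p)}$ bits. Here $K\ge256$ is a condition number that does not involve $\gamma$.

**Tight rates.** On rings and grids, with deviations of size $\sigma_M$ allowed, we determine the order of the round complexity for vector-size budgets and for matrix-size budgets. Each order persists until the budget becomes quadratic or exponential, respectively.

**Spectral gap and heterogeneity.** On suitable weight-balanced digraphs with spectral gap $1-\lambda\le\frac12$, deviations of size $\tau\ge\sigma_M$ force every protocol with $o(p^2)$ bits to use $\Omega\big(\frac{\gamma\sqrt\kappa}{1-\lambda}\log\frac{2\tau}{\sigma_M}\log\frac1\epsilon\big)$ rounds.

### C. Notation and paper organization

We write $\|\cdot\|$ for the Euclidean and spectral norms. Logarithms are natural, $\mathrm{KL}$ is relative entropy, and $I$ is mutual information. The Wasserstein-1 (transport) distance is denoted by $\mathcal T$. The constants hidden in bounds on the number of rounds are absolute.

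Section II motivates and defines the model. Section III states the results, Section IV proves them, and Section V concludes. Two auxiliary lemmas are proved in the Appendix.

## II. Motivation and Model Description

### A. Some useful examples

**Distributed weighted regression.** Minimizing $(\overline P\mathbf x-\mathbf b)^\top C^{-1}(\overline P\mathbf x-\mathbf b)$ is an instance of $\mathbf P$. If the nodes exchange their matrices, each can solve it alone. Otherwise, they can iterate and pay one network traversal per product with $\overline P$. The hard instances of Theorem 1 are of this type.

**Chains with short descriptions.** The usual hard quadratic is a chain of $k$ links along $k+1$ orthonormal directions. Even after a random rotation, a node can describe its links with $\mathcal O(kp)$ numbers, so one exchange solves the problem. We therefore replace each link by a random rotation of an entire block. A node then holds quadratically many numbers and does not know which direction will matter.

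**Partial information.** Suppose a node announces a small fraction $\varrho$ of the rows of a rotation $U\in\mathbb R^{m\times m}$. For any unit vector $\mathbf v$, this reveals $\varrho m$ coordinates of $U\mathbf v$. The conditional law of $U\mathbf v$ is then far from uniform in total variation, so the classical pointer chasing induction fails. However, the revealed part has length only about $\sqrt\varrho$, and later rotations cannot enlarge it. This is why we use transport distance.

### B. Model development and description

The network has $n\ge2$ nodes and directed diameter $\Delta$. All nodes know the graph and the problem parameters, and they share a random string.

In each synchronous round, every node sends a bit string to each out-neighbor. This string is an arbitrary measurable function of the node's data, the random string, and the messages received in earlier rounds. Message lengths are prescribed in advance; variable lengths can be padded. After the last round, each node outputs an estimate of the saddle point.

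An **$(R,B)$-protocol** uses at most $R$ rounds and at most $B$ bits in total, where $B\ge1$ is an integer. We count bits because one exact real number can encode an entire matrix. A fixed number of iterations of **GT-GDA-Lite**, with $o(p)$ bits of precision per entry, uses $o(p^2)$ bits.

## III. Main Results

We first give the definitions and assumptions. Throughout, $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^{2p}$.

**Definition 1 (Separated network).** A network is $(w,D)$-separated, for an integer $D\ge1$, if it has node sets $\mathcal S_1,\mathcal S_2$, each of size at least $wn$, such that every directed path from $\mathcal S_1$ to $\mathcal S_2$ has at least $D$ edges.

Every network is $(\frac1n,\Delta)$-separated. Paths, rings, and square grids are $(\frac14,D)$-separated with $D\ge\Delta/4$.

**Assumption 1 (Smoothness and convexity).** Each $g_i$ is $L_1$-smooth and each $h_i$ is $L_2$-smooth. The average $G$ is convex and $H$ is $\mu$-strongly convex.

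**Assumption 2 (Coupling matrix).** The singular values of $\overline P$ lie in $[\sigma_m,\sigma_M]$, with $\sigma_m>0$.

These are the assumptions of [1]. We define

$$
\gamma=\frac{\sigma_M}{\sigma_m},\qquad \kappa=\frac{L_2}{\mu},\qquad \delta=\frac{\sigma_m^2}{L_2},\qquad K=\max\Big\{\kappa,\frac{L_1}{\delta}\Big\}.
$$

Following [3], we measure $\mathbf z=(\mathbf x,\mathbf y)$ by $\|\mathbf z\|_*^2=\delta\|\mathbf x\|^2+\mu\|\mathbf y\|^2$.

**Assumption 3 (Scale and heterogeneity).** The saddle point satisfies $\|\mathbf z^*\|_*\le1$. For each $i$, the norms of $P_i-\overline P$, $\nabla g_i(\mathbf 0)-\nabla G(\mathbf 0)$, and $\nabla h_i(\mathbf 0)-\nabla H(\mathbf 0)$ are at most $\tau$.

**Definition 2 (Accuracy).** A protocol is $\epsilon$-accurate if, on every instance satisfying Assumptions 1–3, each node's output $\widehat{\mathbf z}$ satisfies $\|\widehat{\mathbf z}-\mathbf z^*\|_*\le\epsilon$ with probability at least $\frac12$. We write $R^*(B)$ for the least $R$ for which an $\epsilon$-accurate $(R,B)$-protocol exists.

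### A. Lower bounds

**Theorem 1 (Private coupling matrices).** *Consider a $(w,D)$-separated network, and let $\gamma\ge2$ and $\tau>0$. Suppose the positive integers $k$ and $B$ satisfy*

$$
k\le\frac{\sqrt\kappa\,\min\{\sigma_M,w\tau\}}{9\sigma_m}\log\frac1{40\epsilon},
\qquad B\le10^{-5}\,\frac{p^2}{k^3}.
$$

*Then no $(kD,B)$-protocol is $\epsilon$-accurate. This remains true if all nodes have the same linear $g_i$ and the same quadratic $h_i$.*

**Theorem 2 (Common coupling matrix).** *Consider a $(w,D)$-separated network, and let $wK\ge64$. Suppose the positive integers $k$ and $B$ satisfy*

$$
k\le\frac{\sqrt{wK}}{24}\log\frac1{40\epsilon},
\qquad \log(400kB)\le\frac{p}{5000\,kwK}.
$$

*Then no $(kD,B)$-protocol is $\epsilon$-accurate. This remains true if $\tau=0$ and all $g_i,h_i$ are convex.*

**Remark 1 (Dimension).** For bounded $k$, Theorem 1 requires a constant number of bits per matrix entry. For larger $k$, the threshold is smaller by the factor $k^3$. We do not claim that this factor is optimal, and it is the reason that the corollaries below take $p$ large.

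### B. Matching protocols and round complexity

The next result follows from [3] by rounding messages. We include it to show that the lower bounds are tight.

**Theorem 3 (Upper bounds).** *Let $0<\epsilon\le1$ and $\ell=\log(2\gamma K/\epsilon)$. There is a constant $\Gamma$, depending on the network, the parameters, and $\epsilon$, but not on $p$, such that deterministic $\epsilon$-accurate protocols exist with*

1. *$\mathcal O(\Delta(\gamma\sqrt\kappa+\sqrt K)\ell)$ rounds and $\Gamma p$ bits;*
2. *$\mathcal O(\Delta\sqrt K\,\ell)$ rounds and $\Gamma p^2$ bits;*
3. *$\Delta$ rounds and $e^{\Gamma p}$ bits, or $\Delta$ rounds and $\Gamma p^2$ bits if all costs are quadratic.*

In the corollaries, $\gamma\ge2$ and $\epsilon\le c_0/(\gamma K)$ for a small absolute constant $c_0$. The network and the parameters are fixed, $B$ depends on $p$, and the conclusions hold for all sufficiently large $p$.

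**Corollary 1 (Every network).** *If $\tau\ge n\sigma_M$ and $B=o(p^2)$, then $R^*(B)=\Omega(\Delta\gamma\sqrt\kappa\log\frac1\epsilon)$. If also $L_1\mu\le\sigma_M^2$ and $B\ge\Gamma p$, this is the exact order of $R^*(B)$.*

**Corollary 2 (Two regimes).** *Let the network be $(\frac14,D)$-separated with $D\ge\Delta/4$, and let $\tau\ge\sigma_M$ and $K\ge256$. Then*

$$
R^*(B)=\begin{cases}
\Theta\big(\Delta(\gamma\sqrt\kappa+\sqrt K)\log\frac1\epsilon\big),&\Gamma p\le B=o(p^2),\\[4pt]
\Theta\big(\Delta\sqrt K\log\frac1\epsilon\big),&\Gamma p^2\le B=e^{o(p)}.
\end{cases}
$$

**Corollary 3 (Spectral gap).** *For every $\lambda\in[\frac12,1)$ and $\tau\ge\sigma_M$, there is a network with a primitive doubly stochastic weight matrix $W$, satisfying $\|W-\frac1n\mathbf 1\mathbf 1^\top\|\le\lambda$, on which $B=o(p^2)$ implies*

$$
R^*(B)=\Omega\Big(\frac{\gamma\sqrt\kappa}{1-\lambda}\,\log\frac{2\tau}{\sigma_M}\,\log\frac1\epsilon\Big).
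$$

*If also $L_1\mu\le\sigma_M^2$ and $B\ge\Gamma p$, this is the exact order on that network.*

**Remark 2 (What matrix messages buy).** The guarantee for **GT-GDA** in [1] contains the term $\gamma^6\kappa^3(1-\lambda)^{-4}\log\frac1\epsilon$. In the setting of Corollary 2, matrix-size messages remove $\gamma$ from the round complexity altogether, and no larger polynomial budget helps further. With the message size of **GT-GDA-Lite**, or any subquadratic size, the factor $\gamma\sqrt\kappa$ is unavoidable. Corollary 3 shows that the heterogeneity of the $P_i$ can then multiply it.

## IV. Complexity Analysis

Both lower bounds hide a chain of unit vectors in the saddle point. We first show that the end of such a chain cannot be predicted, and then construct the instances.

### A. Chasing a vector through random maps

Let $\mathcal X$ be the unit sphere of $\mathbb R^m$ or a finite subset of it, with a metric at least as large as the Euclidean distance. Let $\pi$ be a law on $\mathcal X$, and let $\eta$ be a law on 1-Lipschitz maps $\mathcal X\to\mathcal X$. If a random map $U$ has law $\nu$, we write $\nu\mathbf v$ for the law of $U\mathbf v$.

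We call $\eta$ a **$\beta$-family** if $\eta\mathbf v=\pi$ for all $\mathbf v\in\mathcal X$ and

$$
\int\langle\mathbf u,\mathbf v\rangle^2\,d\pi(\mathbf v)\le\frac1{50}\quad\text{for all }\|\mathbf u\|\le1,\tag{1}
$$

$$
\int\mathcal T(\nu\mathbf v,\pi)\,d\pi(\mathbf v)\le\sqrt{\beta\,\mathrm{KL}(\nu\|\eta)}\quad\text{for all }\nu.\tag{2}
$$

Fix $\mathbf v_0\in\mathcal X$, draw $U_1,\dots,U_N$ independently from $\eta$, and set $\mathbf v_j=U_j\mathbf v_{j-1}$. Player 1 holds the maps with odd index, and Player 2 holds those with even index.

**Lemma 1.** *Let $\eta$ be a $\beta$-family. Suppose the players alternately send deterministic messages $M_1,M_2,\dots$, starting with Player 2, whose prescribed lengths total at most $B$ bits. Let $\widehat{\mathbf v}$, with $\|\widehat{\mathbf v}\|\le1$, be a function of $M_1,\dots,M_j$ and of the input of the player who does not hold $U_j$. Then*

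$$
\mathbb E|\langle\widehat{\mathbf v},\mathbf v_j\rangle|\le\frac1{\sqrt{50}}+\sqrt{N\beta B}.
$$

*Proof.* Append empty messages if necessary, and let $M$ be the whole transcript. Define

$$
\mathcal F_j=(M_1,\dots,M_j,U_1,\dots,U_{j-1}),\qquad
e_j=\mathbb E\,\mathcal T\big(\mathrm{law}(\mathbf v_j\mid\mathcal F_j),\pi\big).
$$

Each value of $(M_1,\dots,M_j)$ specifies a product set of inputs. The two inputs are therefore independent given these messages. They remain independent after conditioning on some of the maps, and in particular given $\mathcal F_j$.

Since $M_1$ is independent of $U_1$, we have $e_1=0$. For the induction step, let $\nu_j=\mathrm{law}(U_{j+1}\mid\mathcal F_j)$. Passing from $\mathcal F_j$ to $\mathcal F_{j+1}$ reveals $U_j$ and $M_{j+1}$. Both are determined by $\mathcal F_j$ and the input of the holder of $U_j$, whereas $U_{j+1}$ belongs to the other player. Hence $U_{j+1}$ still has law $\nu_j$ given $\mathcal F_{j+1}$. Since $\mathcal F_{j+1}$ determines $\mathbf v_j$,

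$$
e_{j+1}=\mathbb E\,\varphi_j(\mathbf v_j),\qquad\text{where }\ \varphi_j(\mathbf v)=\mathcal T(\nu_j\mathbf v,\pi).
$$

The function $\varphi_j$ is determined by $\mathcal F_j$. It is 1-Lipschitz, because applying the same random map to $\mathbf v$ and $\mathbf v'$ couples $\nu_j\mathbf v$ with $\nu_j\mathbf v'$ without increasing distance. Comparing the conditional law of $\mathbf v_j$ with $\pi$, and then using (2) and Jensen's inequality, gives

$$
e_{j+1}\le e_j+\mathbb E\!\int\varphi_j\,d\pi\le e_j+\sqrt{\beta\,I(U_{j+1};\mathcal F_j)}.
$$

The maps are independent, so $I(U_{j+1};\mathcal F_j)\le I(U_{j+1};M\mid U_1,\dots,U_j)$. By the chain rule, these terms sum to at most the entropy of $M$, which is at most $B$. The Cauchy–Schwarz inequality now gives $e_j\le\sqrt{N\beta B}$.

Finally, $\widehat{\mathbf v}$ and $\mathbf v_j$ are independent given $\mathcal F_j$. The function $\mathbf v\mapsto|\langle\widehat{\mathbf v},\mathbf v\rangle|$ is 1-Lipschitz and has $\pi$-mean at most $1/\sqrt{50}$ by (1). The lemma follows. ∎

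We next transfer this bound to a network. From now on,

$$
N=4k-1,\qquad m=\lfloor p/(4k)\rfloor.
$$

A vector $\mathbf u\in\mathbb R^p$ is split into blocks $\mathbf u_0,\dots,\mathbf u_N\in\mathbb R^m$ and some leftover coordinates.

**Lemma 2.** *Consider a $(w,D)$-separated network and a $\beta$-family with $4k\beta B\le\frac1{50}$. Suppose each choice of maps defines an instance satisfying Assumptions 1–3, such that:*

1. *the data in $\mathcal S_1$ depends only on the odd maps, the data in $\mathcal S_2$ depends only on the even maps, and all other data is fixed;*
2. *the vector $(\sqrt\delta\,\mathbf x^*,\sqrt\mu\,\mathbf y^*)$ contains, in fixed positions, the blocks $\xi_j\mathbf v_j$, $0\le j\le N$, where the $\xi_j>0$ are fixed, $\sum_j\xi_j^2=\frac13$, and $e^{-\vartheta}\xi_j\le\xi_{j+1}\le\xi_j$.*

*If $3k\vartheta\le\log\frac1{40\epsilon}$, then no $(kD,B)$-protocol is $\epsilon$-accurate.*

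*Proof.* Suppose such a protocol exists, and choose any node. By averaging, we can fix the random string so that this node succeeds with probability at least $\frac12$ over the maps.

Divide the rounds into $k$ phases of length $D$. A message sent from $\mathcal S_1$ in round $r$ cannot affect a message sent from $\mathcal S_2$ before round $r+D$. By simulating the nodes outside $\mathcal S_1$, Player 2 can therefore compute all bits sent by $\mathcal S_2$ in a phase from the bits sent by $\mathcal S_1$ in earlier phases. Player 2 announces them. Player 1 then simulates the nodes outside $\mathcal S_2$ and announces the bits sent by $\mathcal S_1$ in that phase.

This gives $2k$ alternating messages with at most $B$ bits in total, after which one player can compute the chosen node's output. Let $\mathcal J$ consist of the $k$ indices $j\in[2k,N]$ for which that player does not hold $U_j$. The conditions on the $\xi_j$ imply

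$$
Z:=\sum_{j\in\mathcal J}\xi_j^2\ \ge\ e^{-2(2k+1)\vartheta}\sum_{l=0}^{k-1}\xi_{2l}^2\ \ge\ \frac{e^{-6k\vartheta}}{12}.
$$

Divide the output's estimate of $\xi_j\mathbf v_j$ by $\xi_j$, project it onto the unit ball, and call the result $\widehat{\mathbf v}_j$. Set

$$
S=\sum_{j\in\mathcal J}\frac{\xi_j^2}{Z}\,|\langle\widehat{\mathbf v}_j,\mathbf v_j\rangle|.
$$

When the node succeeds, the Cauchy–Schwarz inequality gives

$$
S\ge1-\sum_{j\in\mathcal J}\frac{\xi_j^2}{Z}\|\widehat{\mathbf v}_j-\mathbf v_j\|\ge1-\frac{\epsilon}{\sqrt Z}\ge1-\frac{\sqrt{12}}{40}>0.9.
$$

Thus $\mathbb ES\ge0.45$. However, Lemma 1 gives $\mathbb ES\le2/\sqrt{50}<0.3$, a contradiction. ∎

### B. Private coupling matrices

The next lemma, proved in Appendix A, is the source of the quadratic threshold.

**Lemma 3.** *Let $m\ge50$, and let $\pi$ be uniform on the unit sphere of $\mathbb R^m$, with the Euclidean metric. Then the Haar measure on $SO(m)$ is a $\beta$-family with $\beta=4/(m(m-2))$.*

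#### 1) Proof of Theorem 1

Since $B\ge1$, we have $p\ge300k$. Hence $m\ge50$ and $m-2\ge p/(5k)$. For the family of Lemma 3, this gives $4k\beta B\le400k^3B/p^2\le\frac1{50}$.

*The instance.* Define $E\in\mathbb R^{p\times p}$ by

$$
(E\mathbf u)_j=\mathbf u_j-U_j\mathbf u_{j-1},\qquad1\le j\le N,
$$

with all other rows zero. Write $E=E_1+E_2$, where $E_1$ contains the odd block rows and $E_2$ the even ones. Then $\|E\|\le2$ and $\|E_1\|,\|E_2\|\le\sqrt2$.

Let $s=\frac13\min\{\sigma_M,w\tau\}$. For $r=1,2$ and $i\in\mathcal S_r$, set

$$
P_i=\begin{bmatrix}\frac{n}{|\mathcal S_r|}\,sE_r\\ \sigma_mI\end{bmatrix}.
$$

The remaining nodes have the same lower block and a zero upper block. Consequently,

$$
\overline P=\begin{bmatrix}sE\\ \sigma_mI\end{bmatrix}.
$$

The squared singular values of $\overline P$ lie between $\sigma_m^2$ and $4s^2+\sigma_m^2\le\sigma_M^2$, where we used $\gamma\ge2$. Also, $\|P_i-\overline P\|\le2s/w\le\tau$.

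Write $\mathbf y=(\mathbf y',\mathbf y'')\in\mathbb R^p\times\mathbb R^p$. For a scalar $b$ chosen below, give every node

$$
g_i(\mathbf x)=-b\sqrt\delta\,\langle\mathbf v_0,\mathbf x_0\rangle,\qquad
h_i(\mathbf y)=\frac\mu2\|\mathbf y'\|^2+\frac{L_2}2\|\mathbf y''\|^2.
$$

*The saddle point.* Maximizing over $\mathbf y$ and substituting $\mathbf u=\sqrt\delta\,\mathbf x$ leaves

$$
\frac12\|\mathbf u\|^2+\frac a2\|E\mathbf u\|^2-b\langle\mathbf v_0,\mathbf u_0\rangle,\qquad a=\frac{\kappa s^2}{\sigma_m^2}.\tag{3}
$$

Define $\vartheta>0$ by $4a\sinh^2(\vartheta/2)=1$, so that $\vartheta\le1/\sqrt a$. Put

$$
\xi_j=c\cosh\big((N+\tfrac12-j)\vartheta\big),\qquad b=\xi_0+a(\xi_0-\xi_1),
$$

with $c>0$ chosen so that $\sum_{j=0}^N\xi_j^2=\frac13$. These numbers do not depend on the maps. They satisfy $e^{-\vartheta}\xi_j\le\xi_{j+1}\le\xi_j$, $\xi_{N+1}=\xi_N$, and

$$
\xi_j+a(2\xi_j-\xi_{j-1}-\xi_{j+1})=0,\qquad1\le j\le N.
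$$

Since $U_j^\top\mathbf v_j=\mathbf v_{j-1}$, the gradient of (3) vanishes at the vector $\mathbf u^*$ with blocks $\xi_j\mathbf v_j$ and zero leftover coordinates.

Moreover, $a(\xi_{j-1}-\xi_j)^2=c^2\sinh^2((N+1-j)\vartheta)\le\xi_{j-1}^2$, so $a\|E\mathbf u^*\|^2\le\|\mathbf u^*\|^2$. The maximizers are $\mathbf y'=sE\mathbf x^*/\mu$ and $\mathbf y''=\sigma_m\mathbf x^*/L_2$. Therefore

$$
\|\mathbf z^*\|_*^2=\|\mathbf u^*\|^2+a\|E\mathbf u^*\|^2+\kappa^{-1}\|\mathbf u^*\|^2\le1.
$$

Assumptions 1–3 thus hold. The condition on $k$ says that $3k/\sqrt a\le\log\frac1{40\epsilon}$, and Lemma 2 applies. ∎

**Remark 3 (Quadratic minimization).** The proof of Lemma 2 uses only the placement of the data and the form of the solution. It therefore also applies when (3) is split among the nodes as a minimization problem, with local condition numbers at most $1+2a/w$. For constant $w$, this extends the $\Omega(D\sqrt\kappa\log\frac1\epsilon)$ bounds of [4], [5] for quadratics to arbitrary protocols with $o(p^2)$ bits.

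### C. Common coupling matrix

A non-quadratic cost can store exponentially many possible links, of which only one is active at the solution.

#### 1) Proof of Theorem 2

Let $a=wK/4\ge16$, $\zeta=1/(25\sqrt a)$, and $Q=400kB$. The condition on $B$ implies $m\ge p/(8k)$ and $\log Q\le m\zeta^2/4$.

*The family.* By Hoeffding's inequality, two independent normalized sign vectors in $\mathbb R^m$ have inner product exceeding $\zeta$ in absolute value with probability at most $2e^{-m\zeta^2/2}$. A union bound gives a set $\mathcal X$ of $Q$ unit vectors whose pairwise inner products are at most $\zeta$ in absolute value.

Give distinct points distance $2$, let $\pi$ be uniform, and let $\eta$ be uniform on all maps $\mathcal X\to\mathcal X$. Every such map is 1-Lipschitz. The Gram matrix of $\mathcal X$ has norm at most $1+Q\zeta$, so (1) follows from $1/Q+\zeta\le\frac1{50}$.

Under $\eta$, the values of a map are independent, so

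$$
\sum_{\mathbf v\in\mathcal X}\mathrm{KL}(\nu\mathbf v\|\pi)\le\mathrm{KL}(\nu\|\eta).
$$

Pinsker's and Jensen's inequalities now give (2) with $\beta=2/Q$. Thus $4k\beta B=\frac1{50}$.

*The costs.* Let $q=1-2/\sqrt a\ge\frac12$ and $\xi_j=cq^j$, normalized so that $\sum_{j=0}^N\xi_j^2=\frac13$. Define

$$
t_j=\sum_{l=j}^N\xi_l,\qquad\theta_j=\xi_{j-1}-\xi_j-\frac{t_j}a.
$$

Since $t_j\le\xi_{j-1}/(1-q)$, we have $\theta_j\ge3\xi_{j-1}/(2\sqrt a)$ for $1\le j\le N$. Consider the polyhedra

$$
\mathcal K_j=\big\{(\mathbf r,\mathbf r'):\ \langle\mathbf v,\mathbf r\rangle-\langle U_j\mathbf v,\mathbf r'\rangle\le\theta_j\ \text{ for all }\mathbf v\in\mathcal X\big\},
$$

and let $\psi_j(\mathbf u)=\operatorname{dist}^2((\mathbf u_{j-1},\mathbf u_j),\mathcal K_j)$. For $i\in\mathcal S_r$, put

$$
\phi_i(\mathbf u)=\frac{an}{|\mathcal S_r|}\sum_{j\equiv r\ (\mathrm{mod}\ 2)}\psi_j(\mathbf u)-t_0\langle\mathbf v_0,\mathbf u_0\rangle.
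$$

At the other nodes, $\phi_i$ consists of the linear term alone.

A squared distance to a closed convex set is convex and 2-smooth, and links of equal parity use disjoint blocks. Hence each $\phi_i$ is convex and smooth with constant $2a/w=K/2$. All the $\phi_i$ have the same gradient at the origin, because $\mathbf 0\in\mathcal K_j$.

*The minimizer.* We claim that the vector $\mathbf u^*$ with blocks $\xi_j\mathbf v_j$ and zero leftover coordinates minimizes

$$
\frac12\|\mathbf u\|^2+\frac1n\sum_i\phi_i(\mathbf u)=\frac12\|\mathbf u\|^2+a\sum_j\psi_j(\mathbf u)-t_0\langle\mathbf v_0,\mathbf u_0\rangle.\tag{4}
$$

Project $(\mathbf u^*_{j-1},\mathbf u^*_j)$ onto the single half-space of $\mathcal K_j$ indexed by $\mathbf v_{j-1}$. The result is

$$
\Big(\big(\xi_{j-1}-\tfrac{t_j}{2a}\big)\mathbf v_{j-1},\ \big(\xi_j+\tfrac{t_j}{2a}\big)\mathbf v_j\Big),
$$

and both coefficients lie in $[0,\xi_{j-1}]$. For $\mathbf v\ne\mathbf v_{j-1}$, we have $\langle\mathbf v,\mathbf v_{j-1}\rangle\le\zeta$ and $\langle U_j\mathbf v,\mathbf v_j\rangle\ge-\zeta$. The left side of every other constraint is therefore at most $2\zeta\xi_{j-1}\le\theta_j$. So this point is also the projection onto $\mathcal K_j$.

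It follows that $a\nabla\psi_j(\mathbf u^*)$ equals $(t_j\mathbf v_{j-1},-t_j\mathbf v_j)$ on its two blocks. With $t_{N+1}=0$, block $j$ of the gradient of (4) is $(\xi_j+t_{j+1}-t_j)\mathbf v_j=\mathbf 0$. This proves the claim.

*The instance.* Give all nodes the matrix with upper block zero and lower block $\sigma_mI$. There are two cases.

- If $K=L_1/\delta$, take $g_i(\mathbf x)=\phi_i(\sqrt\delta\,\mathbf x)$ and $h_i(\mathbf y)=\frac{L_2}2\|\mathbf y\|^2$. Then $\sqrt\delta\,\mathbf x^*=\mathbf u^*$ and $\|\mathbf z^*\|_*^2\le2\|\mathbf u^*\|^2$.
- If $K=\kappa$, take $g_i=0$ and $h_i(\mathbf y)=\frac\mu2\|\mathbf y\|^2+\phi_i(\sqrt\mu\,\mathbf y')$, which is smooth with constant $\mu(1+\kappa/2)\le L_2$. Then $\mathbf x^*=\mathbf 0$ and $\sqrt\mu\,\mathbf y^*=(\mathbf u^*,\mathbf 0)$.

In both cases, Assumptions 1–3 hold with $\tau=0$. Lemma 2 applies with $\vartheta=-\log q\le4/\sqrt a=8/\sqrt{wK}$. ∎

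### D. Matching protocols

#### 1) Proof of Theorem 3

We use the following result of [3, Section 4]. Under Assumptions 1–2, with $\|\mathbf z^*\|_*\le1$, a centralized method started at the origin reaches accuracy $\epsilon/2$ using

- $\mathcal O(\sqrt K\,\ell)$ evaluations of $\nabla G$ and $\nabla H$, and
- $\mathcal O(\gamma\sqrt\kappa\,\ell)$ products with $\overline P$ and $\overline P^\top$.

Its queries and output are linear combinations of earlier answers, with coefficients that depend only on the parameters and $\epsilon$.

The oracles are Lipschitz, and their values at the origin are bounded by Assumption 3 and the optimality conditions. Induction over the finitely many calls gives constants $r_0,r_1>0$, independent of $p$, with the following property. If each answer has error at most $r_0$, then all queries have norm at most $r_1$ and the output has accuracy $\epsilon$.

In a $d$-dimensional normed space, a ball of radius $r$ has an $r'$-net of size at most $(1+2r/r')^d$. Bounded vectors can thus be sent to any fixed precision with $\mathcal O(p)$ bits. Bounded matrices can be sent with $\mathcal O(p^2)$ bits, using the spectral norm.

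For item 1, one node runs the centralized method. It broadcasts each rounded query and averages the rounded answers, at a cost of $2\Delta$ rounds per call.

For item 2, that node first collects the rounded $P_i$. Only the gradient calls then require communication.

For item 3, each node floods its rounded matrix and a table of its rounded gradients on a net of the ball of radius $r_1$. Every node then runs the method alone. For quadratic costs, the coefficients replace the table. ∎

#### 2) Proofs of the corollaries

For small enough $c_0$, both $\ell$ and $\log\frac1{40\epsilon}$ are of order $\log\frac1\epsilon$, and each upper limit on $k$ used below is at least one. Take $k$ to be the integer part of that limit. It does not depend on $p$, so the condition on $B$ in the relevant theorem holds for large $p$.

Corollary 1 follows from Theorem 1 with $w=1/n$ and $D=\Delta$. If $L_1\mu\le\sigma_M^2$, then $K\le\gamma^2\kappa$, and Theorem 3 matches the bound.

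Corollary 2 follows from Theorems 1 and 2 with $w=\frac14$, together with Theorem 3.

For Corollary 3, we use the following lemma, proved in Appendix B.

**Lemma 4.** *For every $\lambda\in[\frac12,1)$ and integer $J\ge2$, there is a $(2^{-J-1},D)$-separated network with a primitive doubly stochastic weight matrix satisfying $\|W-\frac1n\mathbf 1\mathbf 1^\top\|\le\lambda$, such that both $D$ and $\Delta$ are $\Theta(J/(1-\lambda))$.*

Choose $J=2+\lfloor\log_2(\tau/\sigma_M)\rfloor$. Then $w\tau\ge\sigma_M/8$, and Theorems 1 and 3 give the claim. ∎

## V. Conclusion

We proved round lower bounds for distributed saddle point problems without restricting the content of messages. In high dimension, with sufficiently heterogeneous coupling matrices, a subquadratic budget cannot avoid the factor $\gamma\sqrt\kappa$. A quadratic budget removes the dependence on $\gamma$. On rings and grids, no subexponential budget then improves the order further. Our bound on the bits needed to save rounds loses a factor $k^3$, and it remains open whether $\Omega(p^2)$ bits are necessary with an absolute constant.

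## References

[1] M. I. Qureshi and U. A. Khan, "Distributed saddle point problems for strongly concave-convex functions," arXiv:2202.05812, 2022.

[2] S. S. Du and W. Hu, "Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity," in *AISTATS*, 2019.

[3] D. Kovalev and E. Borodich, "On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms," arXiv:2411.14601, 2024.

[4] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NeurIPS*, 2015.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *ICML*, 2017.

[6] A. Beznosikov, G. Scutari, A. Rogozin, and A. Gasnikov, "Distributed saddle-point problems under similarity," arXiv:2107.10706, 2021.

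[7] D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richtárik, and A. Gasnikov, "Optimal algorithms for decentralized stochastic variational inequalities," arXiv:2202.02771, 2022.

[8] R. Luo, A. Rodomanov, and S. U. Stich, "Efficient gradient methods for distributed saddle problems," arXiv:2605.18604, 2026.

[9] D. A. Kovalev, A. B. Kupavskii, A. V. Rogozin, and D. V. Yarmoshik, "On the complexity of decentralized optimization via global function parameters," *Uspekhi Mat. Nauk*, vol. 81, no. 3, 2026.

[10] D. Yarmoshik and M. Klimenko, "A communication complexity lower bound for nonuniformly convex consensus optimization," arXiv:2606.12675, 2026.

[11] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[12] P. Kacham and D. P. Woodruff, "Lower bounds on adaptive sensing for matrix recovery," in *NeurIPS*, 2023.

[13] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," in *SODA*, 2020.

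[14] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *STOC*, 2024.

[15] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[16] Y. Nesterov, *Lectures on Convex Optimization*, Springer, 2018.

[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NeurIPS*, 2016.

[18] A. Das Sarma et al., "Distributed verification and hardness of distributed approximation," *SIAM J. Comput.*, vol. 41, 2012.

[19] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, 1993.

[20] A. Yehudayoff, "Pointer chasing via triangular discrimination," *Combin. Probab. Comput.*, vol. 29, 2020.

[21] M. Langberg, S. Li, S. V. Mani Jayaraman, and A. Rudra, "Topology dependent bounds for FAQs," in *PODS*, 2019.

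[22] E. A. Carlen, E. H. Lieb, and M. Loss, "A sharp analog of Young's inequality on $S^N$ and related entropy inequalities," *J. Geom. Anal.*, vol. 14, 2004.

[23] F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey, "Correlation and Brascamp–Lieb inequalities for Markov semigroups," *Int. Math. Res. Not.*, 2011.

[24] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, vol. 173, 2000.

## Appendix

### A. Proof of Lemma 3

Rotations are isometries, and $\eta\mathbf v=\pi$ for every unit vector $\mathbf v$. The left side of (1) is at most $1/m$. It remains to prove (2), and we may assume $\mathrm{KL}(\nu\|\eta)<\infty$.

For any orthonormal basis $\mathbf e_1,\dots,\mathbf e_m$,

$$
\sum_{i=1}^m\mathrm{KL}(\nu\mathbf e_i\|\pi)\le2\,\mathrm{KL}(\nu\|\eta).\tag{5}
$$

This is the entropy form of an inequality in [23], which extends [22]. We recall its heat flow proof.

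Let $X_{ij}$ be the vector field generating $U\mapsto U\exp(t(\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top))$. For a smooth positive density $f$ on $SO(m)$, define

$$
\mathcal I(f)=\sum_{i<j}\int\frac{(X_{ij}f)^2}{f}\,d\eta,\qquad
\mathcal I_i(f)=\sum_{j\ne i}\int\frac{(X_{ij}f)^2}{f}\,d\eta.
$$

Let $f_i$ be the average of $f$ over right multiplication by rotations that fix $\mathbf e_i$. It is the density of $U\mathbf e_i$ with respect to $\pi$, viewed as a function of $U$.

Fields that do not involve the index $i$ annihilate $f_i$, so $\mathcal I(f_i)=\mathcal I_i(f_i)$. The functional $\mathcal I_i$ is convex. It is also invariant under these rotations, which transform the fields $X_{ij}$, $j\ne i$, orthogonally among themselves. Hence $\mathcal I_i(f_i)\le\mathcal I_i(f)$, and

$$
\sum_i\mathcal I(f_i)\le\sum_i\mathcal I_i(f)=2\,\mathcal I(f).
$$

The heat flow generated by $\sum_{i<j}X_{ij}^2$ commutes with $f\mapsto f_i$, and the relative entropy of a density is the time integral of $\mathcal I$ along this flow. Integrating the last display proves (5).

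Averaging (5) over all bases gives

$$
\int\mathrm{KL}(\nu\mathbf v\|\pi)\,d\pi(\mathbf v)\le\frac2m\,\mathrm{KL}(\nu\|\eta).
$$

The sphere has Ricci curvature $m-2$. Talagrand's inequality in the form of [24] therefore gives, for every law $\pi'$ on the sphere,

$$
\mathcal T(\pi',\pi)^2\le\frac{2}{m-2}\,\mathrm{KL}(\pi'\|\pi).
$$

Here we used that $\mathcal T$ is at most the geodesic Wasserstein-2 distance. The last two displays and Jensen's inequality give (2). ∎

### B. Proof of Lemma 4

*The network.* Fix an integer $h\ge1$. Arrange the nodes in consecutive levels $0,\dots,J$, where level $l$ consists of $h$ consecutive layers of $2^l$ nodes each. For $l<J$, let $\mathcal V_l$ be the union of levels $l$ and $l+1$, so that $|\mathcal V_l|=3h2^l$.

For each unordered pair in $\mathcal V_l$, name its nodes $i$ and $j$ so that the layer of $j$ is not later than that of $i$. Route a flow of size $\varepsilon_l=1/(30h^22^l)$ around the following cycle. It goes directly from $i$ to $j$, and then returns to $i$ through the intermediate layers in order, spread uniformly over each. If there are no intermediate layers, it returns directly.

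The flow from $\mathcal V_l$ through any node is at most

$$
\varepsilon_l\Big(|\mathcal V_l|+\frac{|\mathcal V_l|^2}{2\cdot2^l}\Big)\le\frac14.
$$

Each node lies in at most two of the sets $\mathcal V_l$. Use the flows as edge weights and put the remaining weight, at least $\frac12$, on self-loops. The resulting $W$ is primitive and doubly stochastic.

*Distances.* Let $\mathcal S_1$ be level $0$ and $\mathcal S_2$ be level $J$. Since $n<h2^{J+1}$, both have at least $2^{-J-1}n$ nodes. No edge advances by more than one layer, so we may take $D=h(J-1)+1$. Nodes in equal or adjacent layers are joined in both directions, so $\Delta\le h(J+1)$.

*Spectral gap.* Let $\mathbf f\perp\mathbf 1$, and let $V_l$ be the sum of squared deviations of $\mathbf f$ from its mean on $\mathcal V_l$. Since $2W-I$ is doubly stochastic, its norm is at most one, which gives $\|W\mathbf f\|^2\le\langle\mathbf f,W\mathbf f\rangle$. Keeping only the direct edges of the cycles,

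$$
\|\mathbf f\|^2-\|W\mathbf f\|^2\ge\frac12\sum_{i,j}w_{ij}(f_i-f_j)^2\ge\frac12\sum_l\varepsilon_l|\mathcal V_l|V_l=\frac1{20h}\sum_lV_l.\tag{6}
$$

Let $n_l=h2^l$, let $\bar f_l$ be the mean on level $l$, and let $A_l$ be the sum of squared deviations within that level. Then

$$
V_l=A_l+A_{l+1}+\tfrac23n_l(\bar f_l-\bar f_{l+1})^2.
$$

By the triangle inequality,

$$
\sqrt{n_l}\,|\bar f_l-\bar f_J|\le\sum_{r=l}^{J-1}2^{(l-r)/2}\sqrt{n_r}\,|\bar f_r-\bar f_{r+1}|.
$$

Young's convolution inequality and $(1-2^{-1/2})^{-2}<12$ now give

$$
\|\mathbf f\|^2\le\|\mathbf f-\bar f_J\mathbf 1\|^2\le\sum_{l=0}^JA_l+12\sum_{l=0}^{J-1}n_l(\bar f_l-\bar f_{l+1})^2\le18\sum_lV_l.
$$

Together with (6), this yields $\|W-\frac1n\mathbf 1\mathbf 1^\top\|\le1-1/(720h)$.

If $1-\lambda\le1/720$, choose $h=\lfloor1/(720(1-\lambda))\rfloor$. Otherwise, choose $h=1$ and use the network of $W^{500}$. Its norm on $\mathbf 1^\perp$ is at most $\frac12\le\lambda$, and its distances differ from those of $W$ by at most a factor of $500$. In both cases, $D$ and $\Delta$ are $\Theta(J/(1-\lambda))$. ∎
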